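# A Short Proof of the Oracle Property for Symmetry-Constrained Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

Gao and Massam (2015) showed that SCAD-penalized composite likelihood estimation has the oracle property in colored graphical Gaussian models. We derive their result, under the same hypotheses, from one linear identity for the composite score. Squaring the identity bounds both the estimation error and the score at the estimate, which gives existence, root-$n$ consistency, and sparsity together. A block of the same identity gives the limiting distribution. The argument also covers the MCP penalty and the RCOR model.

**Key Words:** Colored graphs; Composite likelihood; Concentration matrix; Model selection; SCAD penalty.

## 1. INTRODUCTION

A penalized estimator has the oracle property if it finds the zero parameters with probability tending to one and estimates the others as accurately as if the zeros were known. In the colored graphical Gaussian models of Højsgaard and Lauritzen (2008), each parameter is shared by a class of edges or vertices, so that finding the zeros means selecting whole classes of edges. Gao and Massam (2015, Theorems 1 and 2) established the property for these models. Their estimator combines the conditional composite likelihood of Besag (1974) with the smoothly clipped absolute deviation (SCAD) penalty.

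Two methods of proof are standard for results of this kind. Fan and Li (2001) introduced the first, which is followed in the proof printed in the preprint Gao and Massam (2012). It has three parts. A second-order expansion of the objective on a sphere of radius $M/\sqrt n$, with $M$ depending on the error probability, locates a minimizer. A sign analysis of the derivatives throughout the enclosed ball gives sparsity. An expansion of the penalized estimating equations then gives normality.

The second method starts from the unpenalized estimator of the true submodel. One establishes its rate, bounds the score there, and checks a sufficient condition for local optimality. Kim, Choi, and Oh (2008) used this method for linear regression, and Xue, Zou, and Cai (2012) for the composite likelihood of the Ising model. Fan, Xue, and Zou (2014) and Loh and Wainwright (2017) developed general versions. These articles allow the dimension to grow, whereas it is fixed in the theorems considered here.

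In this article, we replace the separate arguments for existence, rate, and sparsity with the single inequality

$$\|\hat\theta-\theta_0\|^2+\|S(\hat\theta)\|^2\le K^2\|S(\theta_0)\|^2,$$

where $S$ is the averaged composite score, $\theta_0$ is the true parameter, and $K$ is a constant. It comes from squaring the linearization of the score, which both standard methods need in any case for the limiting distribution. Neither the objective nor the penalty is expanded, and there is no family of balls indexed by $M$. We also need no auxiliary estimator and no sufficient condition for optimality.

Several ingredients have earlier sources. The squaring step is the computation behind the firm nonexpansiveness of resolvents of monotone operators (Minty 1962). Fan and Li (2001) observed that a small score cannot balance the slope of the penalty. The exact local form of the SCAD penalty is familiar from the second method; see Shin and Park (2026) for a recent use. In linear regression, Feng and Zhang (2019) also obtained estimation and selection results from a common bound. Our contribution is the way these ingredients are combined.

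Section 2 sets out the model and the composite score. Section 3 states and proves the two theorems. Section 4, on which the proof does not depend, treats other penalties and models.

## 2. PRELIMINARIES

### 2.1 THE RCON MODEL

Take a graph on $\{1,\dots,p\}$ whose edges are partitioned into classes $E_1,\dots,E_l$ and whose vertices are partitioned into classes $V_1,\dots,V_k$. A vector $\theta=(\theta_{E_1},\dots,\theta_{E_l},\theta_{V_1},\dots,\theta_{V_k})$ determines a symmetric matrix $\Theta=(\theta_{ij})$, with $\theta_{ij}=\theta_{E_s}$ for $(i,j)\in E_s$, with $\theta_{jj}=\theta_{V_m}$ for $j\in V_m$, and with zeros elsewhere. The RCON model consists of the distributions $N_p(0,\Theta^{-1})$, where $\theta$ ranges over the open convex set $\mathcal T$ on which $\Theta$ is positive definite.

The colored graph and the true value $\theta_0\in\mathcal T$ are fixed. We observe independent vectors $x^{(1)},\dots,x^{(n)}$ from $N_p(0,\Sigma_0)$, where $\Sigma_0=\Theta_0^{-1}$, and put $C=n^{-1}\sum_i x^{(i)}x^{(i)T}$. The set $z^c$ indexes the edge classes whose true parameter is zero, and $z$ indexes all other edge and vertex classes. We write $\|\cdot\|$ for the Euclidean norm and $\nabla$ for differentiation in $\theta$.

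### 2.2 COMPOSITE LIKELIHOOD

The conditional density of $x_j$ given the other coordinates is $(\theta_{jj}/2\pi)^{1/2}\exp\{-(\Theta_j^Tx)^2/(2\theta_{jj})\}$, where $\Theta_j$ is the $j$th column of $\Theta$. Up to a constant, the composite log-likelihood is therefore $\ell_c(\theta)=-nF(\theta,C)$, with

$$F(\theta,C)=\frac12\sum_{j=1}^p\left(\frac{\Theta_j^TC\Theta_j}{\theta_{jj}}-\log\theta_{jj}\right).$$

The function $F$ is smooth in $(\theta,C)$ and affine in $C$. Let $S(\theta)=-\nabla F(\theta,C)$. The sensitivity and variability matrices of one observation $x$ are

$$H=E\{\nabla^2F(\theta_0,xx^T)\}=\nabla^2F(\theta_0,\Sigma_0),\qquad V=\operatorname{var}\{\nabla F(\theta_0,xx^T)\}.$$

When $\Theta$ moves in the direction of a symmetric matrix $D=(d_{ij})$ with columns $D_j$, the derivative of $F$ is

$$\sum_{j=1}^p\left(\frac{D_j^TC\Theta_j}{\theta_{jj}}-\frac{d_{jj}\,\Theta_j^TC\Theta_j}{2\theta_{jj}^2}-\frac{d_{jj}}{2\theta_{jj}}\right).\tag{1}$$

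If $C=\Theta^{-1}$, the $j$th term is $(1-\frac12-\frac12)d_{jj}/\theta_{jj}=0$. Hence $S(\theta_0)$ is an average of independent and identically distributed vectors with mean $-\nabla F(\theta_0,\Sigma_0)=0$. Their entries are quadratic in Gaussian variables, so $V$ is finite. The law of large numbers and the central limit theorem give

$$C\xrightarrow{p}\Sigma_0,\qquad \sqrt n\,S(\theta_0)\xrightarrow{d}N(0,V).\tag{2}$$

## 3. ASYMPTOTIC PROPERTIES

### 3.1 THE ORACLE PROPERTY

The SCAD penalty with fixed $a>2$ satisfies $p_\lambda(t)=\lambda t$ for $0\le t\le\lambda$ and is constant for $t\ge a\lambda$. Its quadratic middle piece plays no role below. The objective to be minimized is

$$Q(\theta)=-\ell_c(\theta)+n\sum_{s=1}^l p_{\lambda_n}(|\theta_{E_s}|).$$

Gao and Massam (2015) assume that $H$ and $V$ are positive definite. We use this only for $H$, for which it is automatic (Section 4). Their two theorems are as follows.

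**Theorem 1.** *Suppose that $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Then there is an estimator $\hat\theta$ which, with probability tending to one, is a local minimizer of $Q$ and satisfies $\hat\theta_{z^c}=0$. Moreover, $\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$.*

**Theorem 2.** *Under the same conditions, this estimator, like every root-$n$ consistent local minimizer of $Q$, satisfies $P(\hat\theta_{z^c}=0)\to1$ and*

$$\sqrt n\,H_{zz}(\hat\theta_z-\theta_{z0})\xrightarrow{d}N(0,V_{zz}).$$

The word "maximizer" in the original statement corresponds to $-Q$. As usual, existence is understood with probability tending to one, and $H$ and $V$ are taken per observation, as the factor $\sqrt n$ requires.

### 3.2 PROOF OF THEOREMS 1 AND 2

Let $B_n=\{\theta:\|\theta-\theta_0\|\le\lambda_n\}$. Take $n$ so large that $B_n\subset\mathcal T$ and every nonzero edge parameter of $\theta_0$ exceeds $(a+1)\lambda_n$ in absolute value. Then

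$$Q(\theta)/n=F(\theta,C)+\lambda_n\sum_{j\in z^c}|\theta_j|+\text{constant},\qquad\theta\in B_n.\tag{3}$$

Let $\hat\theta$ be any measurable local minimizer of the restriction of $Q$ to the compact set $B_n$, for example a point where its minimum is attained.[^1] Put $u=\hat\theta-\theta_0$ and $w=S(\hat\theta)$. By the fundamental theorem of calculus,

$$S(\theta_0)=Au+w,\qquad A=\int_0^1\nabla^2F(\theta_0+tu,C)\,dt.\tag{4}$$

The matrix $A$ is symmetric. It tends to $H$ in probability, because $\|u\|\le\lambda_n\to0$, $C\xrightarrow{p}\Sigma_0$, and $\nabla^2F$ is continuous. Fix $K$ such that the eigenvalues of $H$ lie in $(1/K,K)$. We work on the event that the eigenvalues of $A$ lie in this interval and $K\|S(\theta_0)\|<\lambda_n$. By (2) and $\sqrt n\lambda_n\to\infty$, its probability tends to one.

Moving from $\hat\theta$ toward $\theta_0$ keeps us in $B_n$ and does not increase the penalty in (3). Local minimality therefore gives $F(\hat\theta-tu,C)\ge F(\hat\theta,C)$ for small $t>0$. Taking the right derivative at $t=0$ yields $u^Tw\ge0$. Squaring (4) in the metric $A^{-1}$, we obtain

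$$K\|S(\theta_0)\|^2\ \ge\ S(\theta_0)^TA^{-1}S(\theta_0)=u^TAu+2u^Tw+w^TA^{-1}w\ \ge\ \frac{\|u\|^2+\|w\|^2}{K},$$

and so

$$\|u\|^2+\|w\|^2\le K^2\|S(\theta_0)\|^2<\lambda_n^2.\tag{5}$$

All the assertions can now be read from (4) and (5).

- *Rate.* We have $\|u\|\le K\|S(\theta_0)\|=O_p(n^{-1/2})$.

- *Existence.* Since $\|u\|<\lambda_n$, the point $\hat\theta$ is interior to $B_n$. It is thus a local minimizer of $Q$ on $\mathcal T$.

- *Sparsity.* If $\hat\theta_j\ne0$ for some $j\in z^c$, the derivative of (3) in $\theta_j$ exists and vanishes at $\hat\theta$. This gives $|w_j|=\lambda_n$, contrary to (5). Hence $u_{z^c}=\hat\theta_{z^c}=0$.

- *Normality.* The derivative of (3) in $\theta_z$ vanishes at $\hat\theta$, so $w_z=0$. The rows of (4) indexed by $z$ therefore reduce to $S_z(\theta_0)=A_{zz}u_z$. Thus $\sqrt nH_{zz}u_z=H_{zz}A_{zz}^{-1}\sqrt n\,S_z(\theta_0)$, which converges in distribution to $N(0,V_{zz})$ by (2) and Slutsky's lemma.

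Finally, any root-$n$ consistent local minimizer of $Q$ lies in $B_n$ with probability tending to one. On that event it may be taken as the $\hat\theta$ above, so it has the same properties. $\square$

[^1]: A function that is continuous in a parameter ranging over a compact Euclidean set, and measurable in the data, has a measurable minimizer (Jennrich 1969, Lemma 2).

## 4. REMARKS ON OTHER PENALTIES AND MODELS

*The assumption on $H$.* Differentiating (1) again in the direction $D$ gives

$$\sum_{j=1}^p\left(\frac{d_{jj}^2}{2\theta_{jj}^2}+\frac{r_j^TCr_j}{\theta_{jj}}\right),\qquad r_j=D_j-\frac{d_{jj}}{\theta_{jj}}\Theta_j.\tag{6}$$

For positive definite $C$, this is nonnegative, and it vanishes only if all $d_{jj}$ and $r_j$ vanish, that is, only if $D=0$. Hence $F(\cdot,C)$ is strictly convex, and taking $C=\Sigma_0$ shows that $H$ is positive definite. The convexity of this composite likelihood is known; see Lee and Hastie (2015).

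*The one-step estimator.* For computation, Gao and Massam (2015, Equation (13)) use the local linear approximation of Zou and Li (2008). It replaces the penalty by $\sum_s p'_{\lambda_n}(|\theta^*_{E_s}|)\,|\theta_{E_s}|$, where $\theta^*$ is an initial estimator and $p'_\lambda(0)=\lambda$. Suppose that $P(\theta^*\in B_n)\to1$, as is the case when $\theta^*$ is root-$n$ consistent. With probability tending to one, the weights are then $\lambda_n$ on $z^c$ and zero on the other edge classes. The new objective, divided by $n$, is thus given up to a constant by the right side of (3) on all of $\mathcal T$. By (6), this function is almost surely strictly convex for $n\ge p$, so its local minimizer $\hat\theta$ is its unique minimizer. The one-step estimator therefore equals $\hat\theta$ with probability tending to one and satisfies both theorems. Fan, Xue, and Zou (2014) give general results of this type.

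*The MCP penalty.* The minimax concave penalty of Zhang (2010), with fixed $\gamma>1$, has derivative $(\lambda-t/\gamma)_+$. For large $n$, it is again constant on $B_n$ in the nonzero edge classes. In the zero classes it increases with $|\theta_j|$, with slope at least $(1-1/\gamma)\lambda_n$. The proof applies once we require $K\|S(\theta_0)\|<(1-1/\gamma)\lambda_n$, since a nonzero $\hat\theta_j$ with $j\in z^c$ would give $|w_j|\ge(1-1/\gamma)\lambda_n$.

*The RCOR model.* Here $\theta_{ij}=-\rho_{E_s}(\theta_{ii}\theta_{jj})^{1/2}$ for $(i,j)\in E_s$, and the penalty acts on the $\rho_{E_s}$. Section 3.2 used only the smoothness of $F$, the limits (2), and the positive definiteness of $H$. In the new parameters, $F$ is still smooth and affine in $C$. Since (1) vanishes at $(\Theta_0,\Sigma_0)$ for every symmetric $D$, the score still has mean zero, and (2) follows. For the same reason, the chain rule shows that $v^THv$ equals (6) at $(\Theta_0,\Sigma_0)$, where $D$ is the derivative of $\Theta$ in the parameter direction $v$. The parameters can be recovered smoothly from $\Theta$, so $v\ne0$ implies $D\ne0$, and $H$ is positive definite. Both theorems therefore hold for the RCOR model with either penalty, as Gao and Massam (2015) anticipated.

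## 5. CONCLUSION

Within distance $\lambda_n$ of the true parameter, the SCAD penalty cannot increase along a step toward that parameter. The estimation error and the score at the estimate consequently have a nonnegative inner product, and the score at the true value bounds them both. For a fixed colored graph, this observation reduces the oracle property to one linearization of the score and the classical limit theorems for the sample covariance matrix.
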